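\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Det}{Det}
\def\a{\alpha}\def\b{\beta}\def\g{\gamma}\def\e{\varepsilon}
\def\r{\rho}\def\s{\sigma}\def\f{\varphi}
\def\M{{\mathcal M}}\def\N{{\mathcal N}}\def\H{{\mathcal H}}
\def\F{{\mathcal F}}\def\K{{\mathcal K}}\def\D{{\mathcal D}}
\def\P{{\mathcal P}}\def\Q{{\mathcal Q}}\def\gA{{\mathfrak A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On Landauer's bound and the index\\ of quantum Markov semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Longo has shown that a finite index quantum channel on a factor has free energy $-kT\log d$, where $d$ is the square root of a Jones index. As $d$ can be $\sqrt2$, the resulting bound is one half of Landauer's. We ask which values of $d$ an autonomous Markov evolution can reach. For every continuous quantum Markov semigroup $\a_t$ on a factor with separable predual, we prove that the index of $\a_t$ is the same for all $t>0$, with no assumption on the generator. The finite values of $d$ that occur on some factor are exactly $1$, $1+2\cos(\pi/n)$ with $n\geq3$, and all numbers $d\geq 3$. So the free energy, if finite and non zero, obeys the full Landauer bound $kT\log2$. If the index is finite and there is a faithful normal stationary state, then $d$ is the index of the decoherence-free subalgebra, and decoherence is exponentially fast in the completely bounded norm. A time dependent evolution, on the other hand, can reach $d=\sqrt2$.
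\end{abstract}

\section{Introduction}
A normal, unital, completely positive map $\a$ on a factor $\M$ has a Connes bimodule, hence a minimal index $\Ind(\a)$ and a dimension $d(\a)=\sqrt{\Ind(\a)}$. In \cite{L}, Longo defines the incremental free energy of such a channel by modular theory, when the index is finite, and finds
\begin{equation}\label{F}
F_\a=-kT\log d(\a)\ .
\end{equation}
Here $T$ is the temperature and $k$ is Boltzmann's constant. Jones' theorem \cite{J} then gives $-F_\a\geq\frac12kT\log2$ unless $F_\a=0$. Landauer's bound \cite{La} is twice as large. The factor two cannot be recovered in general, because an endomorphism with index $2$ is a channel.

Now, a channel is usually produced by letting an open system evolve for some time, and a quantised quantity cannot grow continuously from zero. How does the free energy behave along the evolution, and which of its levels are reached?

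We answer this question for autonomous, memoryless evolutions. All factors will have separable predual. A {\it Markov semigroup} on $\M$ is a semigroup $(\a_t)_{t\geq0}$ of normal, unital, completely positive maps such that $\a_t(x)\to x=\a_0(x)$ $\s$-weakly as $t\to0^+$, for every $x\in\M$.

We shall see that the index of $\a_t$ does not depend on $t>0$ (Theorem \ref{main}). In particular, if it is finite at one positive time, it is always finite. In this case the bimodule of $\a_t$ has a summand of dimension one, so Jones' series gets shifted:
\begin{equation}\label{values}
d(\a_t)\in\{1\}\cup\{1+2\cos(\pi/n): n=3,4,\dots\}\cup[3,\infty)\ .
\end{equation}
Each of these values occurs on a suitable factor. The first one above $1$ is $2$, and this restores Landauer's bound (Theorem \ref{landauer}).

If the index is finite and there is a faithful normal stationary state, we can also say what the free energy measures. The observables that evolve by automorphisms form a von Neumann subalgebra $\N$, the information carried by the others is lost exponentially fast, and
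\[
-F_{\a_t}=kT\log[\M:\N]\ ,\qquad t>0
\]
(Theorem \ref{stat}). So here the dimension itself is a Jones index.

We now describe the earlier work that is closest to ours.

\subsection{The embedding problem}
A stochastic matrix, or a channel, is called {\it Markovian} if it belongs to a Markov semigroup. A classical obstruction is L\'evy's dichotomy: in a continuous time Markov chain, each transition probability is either zero for all $t>0$ or positive for all $t>0$, see \cite{Ch}. The conservation of the index is a quantum statement of the same kind. On $B(\H)$ it says that the Kraus rank of $\a_t$ does not depend on $t>0$.

Another classical tool is the determinant, which Goodman used as an intrinsic time \cite{G}. Wolf and Cirac \cite{WC} studied the divisibility of channels on matrix algebras, and bounded the determinant of a channel in terms of the purity of its Choi state. We borrow both ideas. Our channels have no determinant, so we apply them to transfer maps between the dilations at two different times.

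\subsection{Semigroups and their indices}
The bimodules of a Markov semigroup form a subproduct, or inclusion, system \cite{A97,BS,SS,BM}. Tsirelson \cite{T} classified the systems of two dimensional Hilbert spaces, with discrete or rational time; there the constancy of the dimension is a hypothesis. Arveson's index of a semigroup on $B(\H)$ \cite{A97,A99} and Mohari's index \cite{M}, which comes from the Markov dilation, are different invariants from the one considered here.

For channels that fix a given subfactor, Longo's index is studied in \cite[Section 9.3]{BDG}. Semigroups that fix a given finite index subalgebra are studied in \cite{WZ,JWW}. In our paper no subalgebra is given. In the stationary case we have to construct it.

\subsection{Decoherence}
The decoherence-free subalgebra has been described in detail for norm continuous semigroups on type $I$ factors, see \cite{DFSU,SU} and the references there. That analysis starts from the Lindblad form of the generator, and we claim no novelty for matrix algebras. In our setting the factor has any type and the generator may be unbounded. The finite dimensional objects we work with are the intertwiner spaces.

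\section{Completely positive maps and semigroups}
Let $\M$ be a factor on a Hilbert space $\H$. Completely positive maps and conditional expectations are assumed to be normal, and endomorphisms to be normal and unital. We write $\iota$ for the identity map and $\Ad a(x)=a^*xa$.

Tensoring with the identity of a type $I_\infty$ factor does not change the dimension of a map. So, unless otherwise stated, $\M$ is infinite in this section.

\subsection{Dilations and dimension}
This subsection contains known material. We denote by $(\r,\s)$ the space of all $x\in\M$ with $x\r(\cdot)=\s(\cdot)x$, and put $d(\r)=[\M:\r(\M)]^{1/2}$ (minimal index). The dimension is additive and multiplicative, and equals $1$ only for automorphisms. Its values below $2$ have the form $2\cos(\pi/n)$.

If $d(\r)<\infty$, there are a conjugate $\bar\r$ and standard solutions $R\in(\iota,\bar\r\r)$, $\bar R\in(\iota,\r\bar\r)$ of
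\[
\bar R^*\r(R)=1\ ,\qquad R^*\bar\r(\bar R)=1\ .
\]
The algebra $(\r,\r)$ is then finite dimensional. It has a trace $\Tr$ whose value on a projection is the dimension of the corresponding subendomorphism. In particular $\|x\|\leq\Tr(x)$ for $x\geq0$. On intertwiners between finite dimensional endomorphisms we put $\|x\|_2^2=\Tr(x^*x)=\Tr(xx^*)$. The Frobenius maps
\begin{equation}\label{frob}
x\in(\s\bar\r,\s')\mapsto x\s(R)\in(\s,\s'\r)\ ,\qquad
x\in(\r\s,\s')\mapsto\bar\r(x)R\in(\s,\bar\r\s')
\end{equation}
preserve $\|\cdot\|_2$. See \cite{LR} for these facts.

Every completely positive map $\g\neq0$ on $\M$ has a {\it minimal dilation pair} $(\r,v)$: an endomorphism $\r$ and an element $v\in\M$ such that $\g=v^*\r(\cdot)v$ and $\r(\M)v\H$ is total in $\H$. If $(\s,u)$ is any pair with $\g=u^*\s(\cdot)u$, there is a unique $w\in(\r,\s)$ with $wv=u$, and $w$ is an isometry. We have $d(\g)=d(\r)$. See \cite[Section 2.2]{L} or \cite[Section 2]{ILP}, where unitality serves only to make $v$ an isometry.

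We write $\eta\leq\g$ if $\g-\eta$ is completely positive, $\eta\prec\g$ if $\eta\leq c\g$ for some $c>0$, and $\eta\approx\g$ if $\eta\prec\g\prec\eta$. These relations are preserved by composition with completely positive maps. Let $P(\g)$ be the cone of completely positive maps $\eta\prec\g$.

\begin{lemma}\label{RN}
Let $(\r,v)$ be the minimal dilation pair of $\g$.
\begin{itemize}
\item[$(a)$] The map $c\mapsto v^*c\r(\cdot)v$ is injective on $(\r,\r)$ and takes $(\r,\r)_+$ onto $P(\g)$.
\item[$(b)$] If $0\neq\eta\in P(\g)$, the minimal dilation of $\eta$ is contained in $\r$, so $d(\eta)\leq d(\g)$. If $d(\eta)=d(\g)<\infty$, then $\eta\approx\g$.
\item[$(c)$] $d(\g\eta)\leq d(\g)d(\eta)$. If $\b=b^*\theta(\cdot)b$, with $\theta$ an automorphism and $b^*b$ invertible, the minimal dilation of $\g\b$ is $\r\theta$.
\item[$(d)$] Let $a,a'\in\M$. If $\g(ax)=a'\g(x)$ for all $x\in\M$, the same identity holds for every map in $P(\g)$.
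\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ is the Radon-Nikodym theorem of \cite{A69,Pa}.

$(b)$: The minimal dilation of $v^*c\r(\cdot)v$ is the reduction of $\r$ by the support of $c$. If the dimensions are finite and equal, $c$ is invertible.

$(c)$: If $\eta=u^*\s(\cdot)u$, then $(\r\s,\r(u)v)$ is a dilation pair for $\g\eta$. For $\eta=\b$ it is minimal because $\theta(\M)b=\M$.

$(d)$: By minimality the identity means $v^*\r(a)=a'v^*$. Now use $(a)$.
\end{proof}

If $\N\subset\M$ is a von Neumann subalgebra with finite dimensional center and minimal central projections $p_j$, its minimal index is
\begin{equation}\label{ind}
[\M:\N]=\sum\nolimits_j[p_j\M p_j:\N p_j]\ ,
\end{equation}
see \cite{GL}.

\begin{lemma}\label{exp}
Let $\e$ be a faithful conditional expectation of a factor $\M$, finite or not, onto a von Neumann subalgebra $\N$. Then $d(\e)<\infty$ if and only if $\N$ has finite dimensional center and finite index. In this case $d(\e)=[\M:\N]$ and $\iota\prec\e$.
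\end{lemma}
\begin{proof}
The bimodule of $\e$ is $L^2(\M)\otimes_\N L^2(\M)\simeq L^2(\M_1)$, with $\M_1=J\N'J$ the basic extension. If it has finite index, $\M_1$ is intermediate in a finite index inclusion of $\M$ in a factor. Then $\M\subset\M_1$, hence $\N\subset\M$, has finite index and finite dimensional relative commutant.

Conversely, if $\N$ has finite dimensional center, the bimodule is $\bigoplus_jX_j\otimes\bar X_j$ with $X_j=L^2(\M)p_j$, and its dimension is \eqref{ind}. The relation $\iota\prec\e$ is the Pimsner-Popa inequality in its completely positive form \cite{PP,BDH,FK}.
\end{proof}

\subsection{The transfer maps}
Let $\a$ be a Markov semigroup on $\M$. Let $(\r_t,v_t)$ be the minimal dilation pair of $\a_t$, and $d_t=d(\a_t)$. For $h,s>0$ there is a unique isometry
\[
w_{h,s}\in(\r_{h+s},\r_h\r_s)\quad\text{with}\quad w_{h,s}v_{h+s}=\r_h(v_s)v_h\ .
\]
We have $w_{r,h}w_{r+h,s}=\r_r(w_{h,s})w_{r,h+s}$, as both sides multiplied by $v_{r+h+s}$ give $\r_r\r_h(v_s)\r_r(v_h)v_r$. Moreover
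\begin{equation}\label{full}
p\in(\r_h,\r_h),\quad pw_{h,s}=0\ \implies\ p=0\ .
\end{equation}
Indeed $pw_{h,s}=0$ gives $\r_h(v_s)pv_h=0$. So $pv_h=0$ because $v_s$ is an isometry, and $p=0$ by minimality.

For $t=h+s$ we define the {\it transfer map}
\[
\tau_{t,s}(y)=w_{h,s}^*\r_h(y)w_{h,s}\ ,\qquad y\in\M\ .
\]
It is unital and completely positive. The above relations give, for $0<s<t<u$,
\begin{align}
\tau_{u,t}\tau_{t,s}&=\tau_{u,s}\ ,\label{t1}\\
\tau_{t,s}\big(\r_s(x)y\r_s(x')\big)&=\r_t(x)\tau_{t,s}(y)\r_t(x')\ ,\label{t2}\\
v_t^*\tau_{t,s}(y)v_t&=\a_{t-s}(v_s^*yv_s)\ .\label{t3}
\end{align}
When $d_s<\infty$, we denote by $R_s,\bar R_s$ standard solutions for $\r_s$ and put
\begin{equation}\label{z}
z_{h,s}=\r_h(\bar R_s^*)w_{h,s}\in(\r_t\bar\r_s,\r_h)\ ,\quad\text{so that}\quad w_{h,s}=z_{h,s}\r_t(R_s)\ .
\end{equation}
By \eqref{full}, $z_{h,s}$ has dense range. So $\r_h$ is contained in $\r_t\bar\r_s$, and
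\begin{equation}\label{back}
d_h\leq d_{h+s}\,d_s\ .
\end{equation}

We need the following fact \cite[Lemma 2.7(ii)]{ILP}. Let $\N\subset\M$ be factors, and suppose there are faithful conditional expectations $\M\to\N$ and $\N'\to\M'$. Then $\N'\cap\M$ is a direct sum of type $I$ factors, and $\N q\subset q\M q$ has finite index for every finite rank projection $q\in\N'\cap\M$.

\begin{proposition}\label{finite}
If $d_u<\infty$ for one $u>0$, then $d_t<\infty$ for all $t>0$.
\end{proposition}
\begin{proof}
Write $u=a+b$ with $a,b>0$. Let $\e:\M\to\r_u(\M)$ and $\e':\r_u(\M)'\to\M'$ be the minimal expectations.

The map $y\mapsto\e'(w_{a,b}^*yw_{a,b})$ is a conditional expectation of $\r_a(\M)'$ onto $\M'$. Its support commutes with $\M'$, so lies in $(\r_a,\r_a)$, and is $1$ by \eqref{full}. Thus this expectation is faithful.

By \eqref{t2}, $\r_a\r_u^{-1}\e\,\tau_{u,a}$ is a conditional expectation of $\M$ onto $\r_a(\M)$, possibly not faithful. Its support $p$ lies in $(\r_a,\r_a)$, and $\tau_{u,a}(p)=1$ because $\e$ is faithful.

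Reducing both expectations by $p$, and normalising, we see that the quoted fact applies to $\r_a(\M)p\subset p\M p$. So $p$ is the limit of an increasing sequence of projections $q_n\in(\r_a,\r_a)$ that give subendomorphisms with finite dimension. The elements $\tau_{u,a}(q_n)$ increase to $1$ in the finite dimensional algebra $(\r_u,\r_u)$. Hence $\tau_{u,a}(q)\geq\frac12$ for some $q=q_n$, and by \eqref{t1}
\[
w_{u,a}^*\r_u(q)w_{u,a}=\tau_{u+a,u}\big(\tau_{u,a}(q)\big)\geq\tfrac12\ .
\]
So $\r_u(q)w_{u,a}$ is injective. Therefore $\r_{u+a}$ is contained in $\r_u\s$, where $\s$ is the subendomorphism of $\r_a$ given by $q$, and $d_{u+a}<\infty$.

By \eqref{back}, $d_a<\infty$. This holds for all $a\in(0,u)$, and Lemma \ref{RN} $(c)$ concludes the proof.
\end{proof}

\subsection{Conservation of the index}
We assume now that all $d_t$ are finite. The map $\Lambda_s(y)=\bar\r_s(y)R_s$ is a linear bijection of $\M$, with inverse $m\mapsto\bar R_s^*\r_s(m)$, and
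\[
\Lambda_s\big(\r_s(x)y\r_s(x')\big)=\bar\r_s\r_s(x)\Lambda_s(y)x'\ .
\]
By \eqref{t2}, $\Lambda_t\tau_{t,s}\Lambda_s^{-1}$ is thus the left multiplication by an intertwiner $L_{t,s}\in(\bar\r_s\r_s,\bar\r_t\r_t)$. Evaluating at $1$, and using \eqref{t1}, we get
\begin{equation}\label{L}
L_{t,s}=\bar\r_t(w_{h,s}^*z_{h,s})R_t\quad(h=t-s)\ ,\qquad L_{u,t}L_{t,s}=L_{u,s}\ .
\end{equation}
The continuity of the semigroup is used only in the next lemma.

\begin{lemma}\label{inj}
For every $s>0$ there is $\delta(s)>0$ such that $L_{t,s}$ is injective for $s<t<s+\delta(s)$. For these $t$, either $L_{t,s}$ is invertible and $d_t=d_s$, or $d_t^2\geq d_s^2+1$.
\end{lemma}
\begin{proof}
The kernel projection of $L_{t,s}$ increases with $t$ and lies in the finite dimensional algebra $(\bar\r_s\r_s,\bar\r_s\r_s)$. So it equals a fixed projection $e$ for all $t>s$ close to $s$. Put $y=\Lambda_s^{-1}(e)$. Then $\tau_{t,s}(y)=0$ for these $t$, and \eqref{t2}, \eqref{t3} give
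\[
\a_{t-s}\big(v_s^*\r_s(x)y\r_s(x')v_s\big)=0\ ,\qquad x,x'\in\M\ .
\]
Letting $t\to s$ and using minimality we get $y=0$, so $e=0$.

Thus $\bar\r_s\r_s$ is contained in $\bar\r_t\r_t$. Its complement, if not zero, has dimension at least $1$.
\end{proof}

If $L=L_{t,s}$ is invertible, we put
\[
\Det L=\exp\big(d_t^{-2}\Tr\log L^*L\big)\ .
\]
Up to unitary identifications, this is the square of the Fuglede-Kadison determinant for the normalised trace, so it is multiplicative. The next lemma shows that, when it is close to $1$, almost all of $\a_{t-s}$ is a map of dimension one. Its first step is the inequality of \cite{WC}, obtained here from the Plancherel identity for intertwiners (cf. \cite{JLW}).

\begin{lemma}\label{pure}
Let $L_{t,s}$ be invertible and $\Delta=\Det L_{t,s}$. Then $\Delta\leq1$. If $\Delta>1/\sqrt2$, there is a map $\b=b^*\theta(\cdot)b$, with $\theta$ an automorphism and $b\in\M$, such that
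\begin{equation}\label{beta}
\b\leq\a_{t-s}\ ,\qquad\b\a_s\geq\big(1-d_t(1-\Delta)\big)\,\a_t\ .
\end{equation}
\end{lemma}
\begin{proof}
Write $h=t-s$, $w=w_{h,s}$, $z=z_{h,s}$ and $D=zz^*/d_t\in(\r_h,\r_h)$. By \eqref{frob} and \eqref{z}, every projection $p\in(\r_h,\r_h)$ satisfies
\begin{equation}\label{weight}
\Tr(w^*pw)=\|pw\|_2^2=\|pz\|_2^2=d_t\Tr(pD)\ .
\end{equation}
In particular $\Tr D=1$.

The first map in \eqref{frob} takes $z^*z$ to $z^*w\in(\r_t,\r_t\bar\r_s\r_s)$. By \eqref{L}, the second one takes the adjoint $w^*z$ to $L_{t,s}$. Hence $\|L_{t,s}\|_2=\|z^*z\|_2=d_t\|D\|_2$. By Jensen's inequality,
\[
\Delta\leq d_t^{-2}\|L_{t,s}\|_2^2=\Tr(D^2)\leq\|D\|\ .
\]
Let $e$ be a minimal projection of $(\r_h,\r_h)$ with $De=\|D\|e$. Then
\[
\Delta\leq\Delta\Tr(e)\leq\Tr(eD)\leq1\ .
\]
If $\Delta>1/\sqrt2$, then $\Tr(e)<\sqrt2$, so $\Tr(e)=1$ by Jones' theorem. The subendomorphism given by $e$ is thus an automorphism, and $\b=v_h^*e\r_h(\cdot)v_h\leq\a_h$ has the required form.

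Finally, $\b\a_s=v_t^*(w^*ew)\r_t(\cdot)v_t$, and \eqref{weight} gives
\[
\|1-w^*ew\|\leq\Tr\big(w^*(1-e)w\big)=d_t\big(1-\Tr(eD)\big)\leq d_t(1-\Delta)\ .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $\a$ be a Markov semigroup on a factor $\M$ with separable predual.
\begin{itemize}
\item[$(a)$] $d(\a_t)\in[1,\infty]$ does not depend on $t>0$.
\end{itemize}
If this number is finite and $\M$ is infinite, there are a constant $c\geq0$ and maps $\b_t=b_t^*\theta_t(\cdot)b_t$, with $\theta_t$ an automorphism and $b_t\in\M$, such that for all $r,t>0$:
\begin{itemize}
\item[$(b)$] $\b_t\leq\a_t$ and $b_t^*b_t\geq e^{-ct}$; in particular $\theta_t$ is contained in $\r_t$;
\item[$(c)$] $\a_{r+t}\approx\a_r\b_t$, and $\r_{r+t}$ is unitarily equivalent to $\r_r\theta_t$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $\M$ is infinite and, by Proposition \ref{finite}, that all $d_t$ are finite.

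$(a)$: Fix $s_0>0$. The interval $(0,s_0)$ is covered by the countably many sets
\[
S=\{s\in I:\ \delta(s)>|I|,\ \ m\leq d_s^2<m+1\}\ ,
\]
where $m\in\mathbb N$ and $I\subset(0,s_0)$ is an interval with rational endpoints. Choose an uncountable one. By Lemma \ref{inj}, $L_{t,s}$ is invertible for all $s<t$ in $S$. As $\Det$ is multiplicative, there is a function $f:S\to\mathbb R$ with
\begin{equation}\label{f}
\log\Det L_{t,s}=f(t)-f(s)\ .
\end{equation}
The graph of $f$ is an uncountable subset of the plane, so it contains distinct points arbitrarily close to each other. Hence there are $s<t$ in $S$ with $h=t-s$ arbitrarily small and $\Det L_{t,s}$ arbitrarily close to $1$.

As $d_t$ is bounded on $S$, Lemma \ref{pure} then gives $\b\leq\a_h$ of dimension one with $\b\a_s\geq\frac12\a_{h+s}$. It follows that $\b(1)\geq\frac12$, and that $\a_{h+r}\prec\b\a_r$ for all $r\geq s_0$. By Lemma \ref{RN} $(b)$ and $(c)$,
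\[
d_r=d(\a_r\b)\leq d_{r+h}\leq d(\b\a_r)\leq d_r\ ,\qquad r\geq s_0\ .
\]
So the function $r\mapsto d_r$ on $[s_0,\infty)$ has arbitrarily small periods.

Given $r,r'\geq s_0$, take a period $h<\delta(r)$ and $j\in\mathbb Z$ with $r'+jh\in[r,r+h)$. By Lemma \ref{inj}, $d_r\leq d_{r'+jh}=d_{r'}$. By symmetry $d_r=d_{r'}$. Since $s_0$ is arbitrary, $d_t$ is a constant $d$.

$(b)$: By $(a)$, Lemma \ref{inj} and \eqref{L}, $L_{t,s}$ is invertible for all $s<t$ in the interval $(1,1+\delta(1))$. Define $f$ on this interval by \eqref{f}. By Lemma \ref{pure}, $f$ is non-increasing, so it is differentiable at some point $s$. Then $1-\Det L_{s+h,s}=O(h)$ as $h\to0^+$.

Evaluating \eqref{beta} at $1$, we find a constant $c$ and, for every sufficiently small $h$, a map $\b\leq\a_h$ of the required form with $\b(1)\geq e^{-ch}$. Given $t>0$, take $h=t/n$ with $n$ large and $\b_t=\b^n$. The last assertion follows from Lemma \ref{RN} $(b)$.

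$(c)$: We have $\a_r\b_t\leq\a_{r+t}$, and the minimal dilation $\r_r\theta_t$ of $\a_r\b_t$ has dimension $d$. Now apply Lemma \ref{RN} $(b)$.
\end{proof}

By $(c)$, the subfactor $\r_t(\M)\subset\M$ itself is independent of $t>0$, up to inner conjugacy. One may think of $\b_t$ as the part of the evolution in which no quantum jump occurs. By $(b)$ the jump rate is bounded, namely $\|\a_t-\b_t\|_{\rm cb}\leq ct$, even if the generator is not.

\section{Markovian channels}
In this section $\M$ is any factor with separable predual. For a Markov semigroup $\a$ on $\M$, we denote by $d(\a)$ the common value of $d(\a_t)$, $t>0$. If it is finite, we say that $\a$ has {\it finite index}. By \eqref{F}, all the channels $\a_t$, $t>0$, then have the same free energy $F_\a=-kT\log d(\a)$.

\subsection{The levels of the free energy}
\begin{theorem}\label{landauer}
Let $\a$ be a Markov semigroup on $\M$ such that $\a_t$ has finite index for one $t>0$. Then $d(\a)$ belongs to the set \eqref{values}. In particular, if $F_\a\neq0$, then
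\[
-F_\a\geq kT\log2\ .
\]
Every number in \eqref{values} is the dimension of a norm continuous Markov semigroup on some type $III$ factor.
\end{theorem}
\begin{proof}
We may assume $\M$ infinite. By Theorem \ref{main} $(b)$, either $\r_t$ is an automorphism, or $\r_t\simeq\theta_t\oplus\s$ and $d(\a)=1+d(\s)$. Jones' theorem applied to $\s$ gives \eqref{values}.

The value $1$ is given by the trivial semigroup. Let $\lambda=2\cos(\pi/n)$ or $\lambda\geq2$. There is an inclusion $\N_0\subset\M_0$ of $II_1$ factors with minimal index $\lambda^2$ \cite{J,Po}. Let $\Q$ be the tensor product of a type $III$ factor with infinitely many copies of $\N_0\otimes\M_0$. Then $\N_0\otimes\Q$ is isomorphic to $\M=\M_0\otimes\Q$, so the type $III$ factor $\M$ has an endomorphism $\s$ with $d(\s)=\lambda$.

We now imitate the decay of a two level atom. Take non zero projections $p,q\in\M$ with $p+q=1$, and $u\in\M$ with $u^*u=p$, $uu^*=\s(q)$. Put
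\[
\Phi=u^*\s(\cdot)u\ ,\qquad b_t=q+e^{-t/2}p\ ,\qquad\a_t=\Ad b_t+(1-e^{-t})\Phi\ .
\]
We have $\Phi(1)=p$ and $\Phi(x)=\Phi(qxq)\in p\M p$. Thus $\Phi^2=0$, $\Phi\circ\Ad b_t=\Phi$ and $\Ad b_t\circ\Phi=e^{-t}\Phi$. So $\a$ is a norm continuous Markov semigroup.

Let $s_1,s_2\in\M$ be isometries with $s_1s_1^*+s_2s_2^*=1$. A dilation pair for $\a_t$, $t>0$, is
\[
\r(x)=s_1xs_1^*+s_2\s(x)s_2^*\ ,\qquad v=s_1b_t+(1-e^{-t})^{1/2}s_2u\ .
\]
Now $\r(q)vp$ is a non zero multiple of $s_2u$, and $\s(\M)u\H$ is total because $\M$ is a factor. So the closed span of $\r(\M)v\H$ contains $s_2\H$, hence also $s_1b_t\H=s_1\H$. The pair is minimal and $d(\a)=1+\lambda$.
\end{proof}

The proof gives an obstruction to embeddability that is finer than \eqref{values}: a finite index channel whose bimodule has no summand of dimension one is not Markovian. This applies to every finite index channel with irreducible bimodule and non zero free energy, and in particular to those that attain the bound $\frac12kT\log2$.

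\subsection{Stationary states}
Recall that the {\it multiplicative domain} of a unital completely positive map $\g$ is the von Neumann algebra of all $a$ with $\g(ax)=\g(a)\g(x)$ and $\g(xa)=\g(x)\g(a)$ for every $x$. The {\it decoherence-free subalgebra} of a Markov semigroup is the intersection of the multiplicative domains of its members.

\begin{theorem}\label{stat}
Let $\a$ be a finite index Markov semigroup on $\M$ with a faithful normal stationary state $\f$, and let $\N$ be its decoherence-free subalgebra.
\begin{itemize}
\item[$(a)$] For every $t>0$, $\N$ is the multiplicative domain of $\a_t$, and $\a_t$ restricts to an automorphism $\pi_t$ of $\N$.
\item[$(b)$] $\N$ has finite dimensional center and $[\M:\N]=d(\a)$.
\item[$(c)$] There are a $\f$-preserving conditional expectation $E:\M\to\N$ and constants $C,\lambda>0$ such that $\|\a_t-\pi_tE\|_{\rm cb}\leq Ce^{-\lambda t}$ for all $t>0$.
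\end{itemize}
\end{theorem}

\noindent
The proof is given in Section \ref{app}.

\begin{corollary}
Under the assumptions of Theorem \ref{stat}, we have $-F_\a=kT\log[\M:\N]$ and
\[
d(\a)\in\{4\cos^2(\pi/n):n=3,4,\dots\}\cup[4,\infty)\ .
\]
Each of these values occurs, under the same assumptions, on some factor.
\end{corollary}
\begin{proof}
Each term in \eqref{ind} lies in this set by Jones' theorem. A sum of two or more terms that is less than $4$ equals $2$, $3$ or $1+4\cos^2(\pi/5)=4\cos^2(\pi/10)$.

Conversely, let $\e$ be the minimal expectation onto a subfactor with the given index. Then $\a_t=e^{-t}\iota+(1-e^{-t})\e$ preserves the faithful state $\psi\e$, for any faithful normal state $\psi$ of the subfactor. By Lemma \ref{exp}, $\a_t\approx\e$, so $d(\a)$ is the given index.
\end{proof}

For example, a Markov semigroup with dimension $1+\sqrt2$ exists, but it cannot have a faithful normal stationary state.

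\section{Appendix. Proof of Theorem \ref{stat}}\label{app}
We may assume $\M$ infinite. Indeed, with $\F$ a type $I_\infty$ factor, the multiplicative domain of $\a_t\otimes\iota$ on $\M\otimes\F$ is the tensor product of that of $\a_t$ with $\F$, and all three statements descend to $\M$.

We first remove the reversible part of the evolution. Let $\b_t$ be as in Theorem \ref{main}. The maps $\a_t$ are faithful because they preserve $\f$. As $\a_{r+t}\prec\a_r\b_t$, the map $\b_t$ is faithful too, so $b_t$ has dense range. Hence $b_t$ is invertible, and $\b_t$ has a completely positive inverse of dimension one.

Composition with $\b_t^{\pm1}$, on either side, thus preserves the dimension. By Lemma \ref{RN} $(b)$ we get $\b_t\a_r\approx\a_{t+r}\approx\a_r\b_t$, and so
\[
\b_t^{-1}\a_t\approx\b_t^{-1}\a_{t+r}\b_r^{-1}\approx\a_r\b_r^{-1}\ ,\qquad r,t>0\ .
\]
Put $\b=\b_1$ and $\Psi=\b^{-1}\a_1$. Then
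\begin{equation}\label{Psi}
\iota\leq\Psi\ ,\qquad\Psi^2\approx\b^{-1}\a_2\b^{-1}\approx\Psi\ ,\qquad\a_t\approx\b_t\Psi\approx\Psi\b_t\ .
\end{equation}
Let $\P=P(\Psi)$ and let $\gA$ be its linear span. By \eqref{Psi} and Lemma \ref{RN} $(a)$, $\gA$ is a finite dimensional unital algebra under composition. The cone $\P$ is closed and stable under composition, and $\b_t\P\b_t^{-1}=\P$.

Our first aim is to find an idempotent $\Pi\approx\Psi$. We say that a projection $q\in\M$ {\it commutes with} $\P$ if $\eta(qx)=q\eta(x)$, hence also $\eta(xq)=\eta(x)q$, for all $\eta\in\P$ and $x\in\M$.

\begin{lemma}\label{A1}
Let $\g\in\P$ satisfy $\Psi\g\prec\g$, $\g\Psi\prec\g$, and $\b^n\g\b^{-n}\prec\g$ for some $n\geq1$. Then the support $q$ of $\g(1)$ commutes with $\P$, we have $\g(x)=\g(qxq)\in q\M q$, and $\g$ is faithful on $q\M q$.
\end{lemma}
\begin{proof}
Note first that a projection $p$ with $\a_n(p)\leq p$ commutes with $\P$. Indeed $\a_n(p)=p$, because $\f$ is faithful and stationary. So $p$ lies in the multiplicative domain and $\a_n(px)=p\a_n(x)$. By Lemma \ref{RN} $(d)$ the same identity holds for $\b^n$ and for $\b^n\eta$, $\eta\in\P$, hence for $\eta$.

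By Lemma \ref{RN} $(b)$, $\b^n\g\b^{-n}\approx\g$. Therefore
\[
\a_n\g\approx\b^n\Psi\g\approx\b^n\g\approx\g\b^n\approx\g\Psi\b^n\approx\g\a_n\ .
\]
In particular $\a_n(\g(1))$ is bounded by a multiple of $\g(1)$. By normality, $\a_n(q)\leq q$.

Let $q'$ be the support of $\g$, so that $1-q'$ is the largest projection annihilated by $\g$. The same relation gives $\g\a_n(1-q')=0$, so $\a_n(1-q')\leq1-q'$.

Thus $q$ and $q'$ commute with $\P$. Then $\g(1)=\g(q')=q'\g(1)$ and $\g(1-q)=(1-q)\g(1)=0$. Hence $q=q'$, which proves the lemma.
\end{proof}

\begin{lemma}\label{A2}
The radical of $\gA$ contains no non zero element of $\P$.
\end{lemma}
\begin{proof}
The intersection of $\P$ with the radical is a convex cone. It is stable under conjugation by $\b$ and under multiplication by $\Psi$ on both sides. Let $\g$ be a point of its relative interior. Then $\eta\prec\g$ for every $\eta$ in this cone, so Lemma \ref{A1} applies to $\g$. As $\g$ is nilpotent and maps $q\M q$ faithfully into itself, $q=0$. So $\g=0$, and the cone is zero.
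\end{proof}

\begin{lemma}\label{A3}
There is an idempotent $\Pi\in\P$ with $\Pi\approx\Psi$.
\end{lemma}
\begin{proof}
Call a projection $q$ {\it reducing} if it commutes with $\P$ and $\Ad q\in\P$. The identity is reducing.

Let $q_0\neq0$ be reducing, so $\Ad q_0$ is a central idempotent of $\gA$. Put $\Psi_0=\Ad q_0\circ\Psi$. Since $\Psi_0\geq\Ad q_0$, its spectral radius $r$ is at least $1$. Multiplication by $\Psi_0$ preserves $\P$, so $r$ belongs to the spectrum of $\Psi_0$ by the Perron-Frobenius theorem for finite dimensional cones \cite{B67}. With $m$ the order of the pole of the resolvent at $r$, set
\[
\Pi_0=\lim_{\zeta\to r^+}(\zeta-r)^m\sum_{n\geq0}\zeta^{-n-1}\Psi_0^n\ .
\]
This is a non zero element of $\P$, and $\Psi_0\Pi_0=\Pi_0\Psi_0=r\Pi_0$. Hence $\Ad q_0\circ\Pi_0=\Pi_0$ and $\Psi\Pi_0=\Pi_0\Psi=r\Pi_0$.

If $m>1$, then $\Pi_0^2=0$, so $\Pi_0\eta\Pi_0\prec\Pi_0\Psi\Pi_0=0$ for all $\eta\in\P$. Then $\Pi_0\gA\Pi_0=0$ and $\Pi_0$ lies in the radical, contradicting Lemma \ref{A2}. So $m=1$ and $\Pi_0$ is an idempotent.

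A finite dimensional algebra has only finitely many conjugacy classes of idempotents. Hence, for some $n\geq1$, $\b^n\Pi_0\b^{-n}$ is conjugate to $\Pi_0$ in $\gA$. It is then a linear combination of maps $\eta\Pi_0\eta'\prec\Pi_0$, with $\eta,\eta'\in\P$. Taking real parts of the coefficients, we get $\b^n\Pi_0\b^{-n}\prec\Pi_0$. So Lemma \ref{A1} applies to $\Pi_0$. Let $q$ be the support of $g=\Pi_0(1)$; clearly $0\neq q\leq q_0$.

We claim that $\Ad q\prec\Pi_0$. Let $(\r,v)$ be the minimal dilation pair of $\Pi_0$ and $v=ug^{1/2}$ the polar decomposition. Define $\e_0(x)=u^*\r(g^{1/2}xg^{1/2})u$ on $q\M q$, so that
\[
g^{1/2}\e_0(x)g^{1/2}=\Pi_0(g^{1/2}xg^{1/2})\ .
\]
As $\Ad g^{1/2}$ is injective on $q\M q$ and $\Pi_0(g)=g$, the map $\e_0$ is a faithful, unital, completely positive idempotent. By the Schwarz inequality, such a map is a conditional expectation onto a von Neumann subalgebra. Its bimodule is contained in the corner by $q$ of the bimodule of $\Pi_0$, so it has finite index.

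By Lemma \ref{exp}, $(\Pi_0-c\Ad q)\circ\Ad g^{1/2}$ is completely positive for some $c>0$. Composing on the right with $\Ad\big(g^{-1/2}\chi_{[1/j,\infty)}(g)\big)$ and letting $j\to\infty$, we get the claim.

So $q$ is reducing. The same holds for $q_0-q$, because $\Ad(q_0-q)\leq2\Ad q_0+2\Ad q$. We now start with $q_0=1$ and repeat the construction on the complement of the projections already found. The procedure stops, since the maps $\Ad q$ so obtained are linearly independent in $\gA$.

We get a finite partition of unity $q_j$ and idempotents $\Pi_j\in\P$, living on $q_j\M q_j$, with $\Ad q_j\prec\Pi_j$ and $\Pi_j\Psi=r_j\Pi_j$. Then $\Pi=\sum_j\Pi_j$ is an idempotent in $\P$. Finally $\iota\prec\sum_j\Ad q_j\prec\Pi$, so $\Psi\prec\Pi\Psi\prec\Pi$.
\end{proof}

From now on $g=\Pi(1)$. It is invertible because $\iota\prec\Pi$. As above,
\[
\e=\Ad g^{-1/2}\circ\Pi\circ\Ad g^{1/2}
\]
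is a faithful conditional expectation onto a von Neumann subalgebra $\N_0$. By Lemma \ref{exp}, $\N_0$ has finite dimensional center and
\begin{equation}\label{dN}
[\M:\N_0]=d(\e)=d(\Pi)=d(\a)\ .
\end{equation}
It remains to identify $\N_0$. Put $\D=g^{1/2}\N_0g^{-1/2}$. This is the algebra of all $a$ with $\Pi(ax)=a\Pi(x)$ for every $x$. By Lemma \ref{RN} $(d)$, it is the set of $a$ whose left multiplication commutes with every map in $\P$.

Consider the algebra automorphism $\pi_t(a)=b_t^*\theta_t(a)(b_t^*)^{-1}$ of $\M$. We have $\b_t(ax)=\pi_t(a)\b_t(x)$. As $\b_t$ normalises $\P$ and $\a_t\in\b_t\P$, we get
\begin{equation}\label{pi}
\pi_t(\D)=\D\ ,\qquad\a_t(ax)=\pi_t(a)\a_t(x)\ ,\quad a\in\D,\ x\in\M\ .
\end{equation}
We now show that $\D$ is selfadjoint, by a contraction argument in the spirit of Birkhoff \cite{B57}.

\begin{lemma}\label{A4}
$\D=\N_0$.
\end{lemma}
\begin{proof}
Let $\K$ be the set of positive invertible $y\in\M$ with $\D y=y\D^*$. It contains $g$. It is stable under $\b$, because $\b(ay)=\pi_1(a)\b(y)$ and $\b(ya^*)=\b(y)\pi_1(a)^*$.

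Write $\tilde y=g^{-1/2}yg^{-1/2}$. The relation $\D y=y\D^*$ means $\N_0\tilde y=\tilde y\N_0$. So $y\in\K$ whenever $\tilde y=nc$, with $n\in\N_0$ and $c\in\N_0'\cap\M$ positive and invertible.

Conversely, every $y\in\K$ has this form, with $\e(c)=1$. Indeed, put $n=\e(\tilde y)$. For $m\in\N_0$ we have $\tilde ym=m'\tilde y$ with $m'\in\N_0$, and applying $\e$ gives $nm=m'n$. Hence $c=n^{-1}\tilde y$ commutes with $\N_0$, and $c=n^{-1/2}\tilde yn^{-1/2}$ is positive.

The map $\tilde\Psi=\Ad g^{-1/2}\circ\Psi\circ\Ad g^{1/2}$ satisfies $c_1\e\leq\tilde\Psi\leq c_2\e$ for some constants $0<c_1<c_2$, and so is an $\N_0$-bimodule map. Put $\kappa=c_1/c_2$.

Suppose that $y\in\K$ and $y\leq1\leq(1+\mu)y$. With $\tilde y=nc$ and $\e(c)=1$, this reads
\[
0\leq g^{-1}-nc\leq\mu\,nc\ .
\]
The element $c'=\tilde\Psi(c)$ lies in $\N_0'\cap\M$, and $c_1\leq c'\leq c_2$. So the map $\Gamma(x)=\tilde\Psi(x)-\kappa\e(x)c'$ is positive, and $\Gamma(nc)=(1-\kappa)nc'$. Put $n'=\kappa\e(g^{-1})+(1-\kappa)n$, so $n'\geq n$. Then
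\[
0\leq\tilde\Psi(g^{-1})-n'c'=\Gamma(g^{-1}-nc)\leq(1-\kappa)\mu\,n'c'\ .
\]
We apply $\b\circ\Ad g^{1/2}$, which takes $\tilde\Psi(g^{-1})$ to $\b\Psi(1)=1$. The element $y'=\b(g^{1/2}n'c'g^{1/2})$ of $\K$ thus satisfies
\[
y'\leq1\leq\big(1+(1-\kappa)\mu\big)y'\ .
\]
Starting from a multiple of $g$ and iterating, we find $y_j\in\K$ converging to $1$ in norm. Since $y_j\D^*y_j^{-1}=\D$, we get $\D^*=\D$, that is $1\in\K$. So $g^{-1}=nc$ as above. Then $g^{1/2}=n^{-1/2}c^{-1/2}$ normalises $\N_0$, and $\D=\N_0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{stat}.}
$(a)$ and $(b)$: By \eqref{pi} and Lemma \ref{A4}, $\a_t$ restricts to the $^*$-automorphism $\pi_t$ of $\N_0$, and $\N_0$ lies in its multiplicative domain.

By Lemma \ref{A4}, $\Pi$ is an $\N_0$-bimodule map, so $g\in\N_0'\cap\M$. As $\iota\prec\e$, we have $\Pi\prec\e\Pi\e=\e(g)\e(\cdot)\prec\e$. Hence $\Pi\approx\e$, by \eqref{dN} and Lemma \ref{RN} $(b)$. By \eqref{Psi},
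\begin{equation}\label{doeblin}
\a_t\approx\a_t\Psi\approx\a_t\e=\pi_t\e\ .
\end{equation}
Let $a$ be in the multiplicative domain of $\a_t$. By \eqref{doeblin} and Lemma \ref{RN} $(d)$, $\pi_t\e(ax)=\a_t(a)\pi_t\e(x)$. Taking $x=1$ and then $x=a^*$, we get $\e(aa^*)=\e(a)\e(a)^*$. Since $\e$ is faithful, $a\in\N_0$. So $\N=\N_0$. This proves $(a)$, and $(b)$ follows from \eqref{dN}.

$(c)$: We use Doeblin's classical argument. By \eqref{doeblin}, $\a_1=(1-\nu)\pi_1\e+\nu\g$ for some $\nu\in(0,1)$, where $\g$ is a unital completely positive map that extends $\pi_1|_\N$.

Expand the $n$-th power. Apart from $\g^n$, every product that appears is a unital completely positive map of $\M$ into $\N$ that equals $\pi_n$ on $\N$. Hence
\[
\a_n=(1-\nu^n)\pi_nE_n+\nu^n\g^n\ ,
\]
with $E_n$ a conditional expectation onto $\N$. Composing with $\a_{t-n}$, we get $\|\a_t-\pi_tE_n\|_{\rm cb}\leq2\nu^n$ for all $t\geq n$.

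So $\|E_n-E_m\|_{\rm cb}\leq2\nu^n+2\nu^m$, and $E_n$ converges to a conditional expectation $E$ with $\|\a_t-\pi_tE\|_{\rm cb}\leq4\nu^{t-1}$. Finally, $\f-\f E=\f(\a_t-\pi_tE)\to0$, so $E$ preserves $\f$.\qed

\section{Final comments}
The factor two in Theorem \ref{landauer} is due to the autonomy of the evolution. Continuity and absence of memory are not enough, as the following example shows.

Let $\M$ be the $II_1$ factor generated by Majorana operators $c(e_0),c(e_1),\dots$, where $(e_j)$ is an orthonormal basis of a real Hilbert space. An isometry $V$ of this space gives the endomorphism $\Gamma(V):c(\xi)\mapsto c(V\xi)$. Put $t_n=1-2^{-n}$. For $t\in[t_n,t_{n+1}]$, let $Q_n(t)$ be a continuous path of rotations in the plane of $e_n,e_{n+1}$, going from the identity to the rotation $Q_n$ with $Q_ne_n=e_{n+1}$. Set
\[
V_t=Q_0Q_1\cdots Q_{n-1}Q_n(t)\ ,\qquad t\in[t_n,t_{n+1}]\ .
\]
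Then $V_te_j=e_{j+1}$ for $t\geq t_{j+1}$, so $V_t$ converges strongly to the unilateral shift $V_1$ as $t\to1$.

Define $\a_{s,t}=\Gamma(V_s^{-1}V_t)$ for $0\leq s\leq t\leq1$, $s<1$, and $\a_{1,1}=\iota$. These channels preserve the trace and satisfy $\a_{r,s}\a_{s,t}=\a_{r,t}$ and $\a_{t,t}=\iota$. They are pointwise $\s$-weakly continuous in $(s,t)$; this holds also at $(1,1)$, because $\a_{s,t}$ fixes $c(e_j)$ for $s\geq t_{j+1}$. Yet $\a_{0,1}$ is the shift, whose range is a subfactor with index $2$. So $-F_{\a_{0,1}}=\frac12kT\log2$. Note that the driving becomes infinitely fast as $t\to1$.

All our statements about the free energy refer to the quantity \eqref{F}. Along a Markov semigroup it takes its final value at once, so it contains no information about the speed of the dissipation. In the situation of Theorem \ref{stat}, it measures how much of the system is eventually forgotten.

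\section{Outlook}
We have treated factors only. The setting of \cite{L} allows finite dimensional centers, with the matrix dimension of \cite{GL} in place of $d$. For a finite classical chain this matrix is the pattern of the non zero transition probabilities. Its conservation in general would thus contain both Theorem \ref{main} $(a)$ and L\'evy's dichotomy for finite chains.

We have also not shown that the maps $\b_t$ can be chosen to form a semigroup. This would be a first step towards a Lindblad form for the possibly unbounded generator of a finite index Markov semigroup.

\end{document}
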